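\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\rmat}[1]{\tilde{\mathbf{#1}}}
\newcommand{\mset}[1]{\mathcal{#1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\AG}{AG}

\title{Random Matrices over Finite Fields That Are Good from Below}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{51E21, 94B05, 15B33, 60B20}
\keywords{Good random matrix, dense set of matrices, blocking set,
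affine geometry of matrices, Jamison bound, Newton polytope}

\begin{document}

\begin{abstract}
A random $m\times n$ matrix over $\F$ is $k$-good if it sends any $k$
linearly independent vectors to any $k$ prescribed vectors with
probability exactly $q^{-kn}$. Yang and Honold proved that this requires
a support of size at least $q^{k\max\{m,n\}}$. They also asked for the
minimum size of a $k$-dense set of matrices, where the probability only
has to be positive. Here the probability is required to be at least
$(1-\eps)q^{-kn}$. For fixed $k$, $q$, $\eps$, and for $m$ sufficiently
large in terms of $n$, it is shown that both the minimum support size and
the minimum size of a $k$-dense set have order $q^{(k-1)n}m$, with
constants independent of $n$. This improves the random-choice bound by a
factor of order $q^n$, whereas at most a factor of order $n$ can be saved
if the probabilities are bounded from above instead. For dense sets with
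$k=1$ the leading constant is determined: for fixed $n$ and $q$ the
minimum size is $(q-1)m+O(\sqrt m)$, by an explicit construction. Thus the
Jamison bound for one column is asymptotically tight for every fixed
number of columns.
\end{abstract}

\maketitle

\section{Introduction}

Many random coding arguments use the uniformly distributed $m\times n$
matrix over $\F$ only through its action on a few vectors at a time.
Following Yang and Honold \cite{YH}, a random matrix $\rmat A$ is called
\emph{$k$-good}, where $1\le k\le\min\{m,n\}$, if
\begin{equation}\label{eq:good}
P\{\mat M\rmat A=\mat Y\}=q^{-kn}
\end{equation}
for all $\mat M\in\F^{k\times m}$ of rank $k$ and all
$\mat Y\in\F^{k\times n}$. The smallest support of such a matrix has size
$q^{k\max\{m,n\}}$, and the extremal distributions are the uniform
distributions on maximum-rank-distance codes \cite[Th.~3.6]{YH}. This size
is exponential in $m$. To see how much of it is the price of exact
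equality, we keep only a lower bound in \eqref{eq:good}.

\begin{definition}\label{df:below}
Let $0<c\le1$. A random $m\times n$ matrix $\rmat A$ is
\emph{$(k,c)$-good} if
\[
P\{\mat M\rmat A=\mat Y\}\ge c\,q^{-kn}
\]
for all $\mat M\in\F^{k\times m}$ of rank $k$ and all
$\mat Y\in\F^{k\times n}$. The minimum support size of such a matrix is
denoted by $\sigma_k(m,n,\F;c)$.
\end{definition}

For $c=1$ this is $k$-goodness. As $c$ tends to $0$ we arrive at the second
notion of \cite{YH}. A set $\mset A\subseteq\F^{m\times n}$ is
\emph{$k$-dense} if it meets every set of the form
$\{\mat A:\mat M\mat A=\mat Y\}$ with $\mat M$, $\mat Y$ as above. These
sets are the $(m-k)$-flats of the right affine matrix geometry
$\AG_{\mathrm r}(m,n,\F)$, so $k$-dense sets are blocking sets. Their
minimum size $\mu_k(m,n,\F)$ is at most $\sigma_k(m,n,\F;c)$ for every $c$.

For $m\le n$ one has $\mu_k=q^{kn}$. For $m>n$, Yang and Honold proved
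$q^{kn}<\mu_k<q^{km}$ and left the improvement of these bounds open
\cite[Th.~6.6 and Sec.~7]{YH}. The case of one column is classical. By the
theorem of Jamison \cite{Jamison} and of Brouwer and Schrijver \cite{BS},
\begin{equation}\label{eq:jamison}
\mu_1(m,1,\F)=1+(q-1)m,
\end{equation}
and bounds for affine blocking sets of higher codimension are given in
\cite{BDGP}. For general $n$ and $m\ge n$, a random choice of matrices
gives $\sigma_k=O(q^{kn}m)$ when $k$, $q$ and $c<1$ are fixed. Applying
\eqref{eq:jamison} over $\mathbb F_{q^n}$ gives
$\mu_1\le1+(q^n-1)\lceil m/n\rceil$. In these bounds each additional row
costs roughly as many matrices as there are targets $\mat Y$. Is this
necessary? And is it more expensive to give every target almost its full
share of the probability than to reach it at all?

We answer both questions for matrices with many rows. For fixed $k$, $q$
and $0<\eps<1$ there is a constant $C$, independent of $n$, such that
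\begin{equation}\label{eq:intro}
q^{(k-1)n}(m-k+1)\le\mu_k(m,n,\F)\le\sigma_k(m,n,\F;1-\eps)
\le Cq^{(k-1)n}m
\end{equation}
for all $n\ge k$ and all $m\ge m_0(k,q,\eps,n)$. So a factor of order $q^n$
can be saved, no more can be saved, and up to a constant an almost full
share costs nothing extra. The proof is probabilistic, and its $m_0$ is
doubly exponential in $n$. The saving is special to lower bounds: if the
probabilities in \eqref{eq:good} are at most a constant times $q^{-kn}$,
then for large $n$ and $m\ge n+k$ the support has size
$\Omega(q^{kn}m/n)$.

For dense sets with $k=1$ we find the constant as well. An explicit
construction gives
\[
\mu_1(m,n,\F)=(q-1)m+O(\sqrt m)\qquad\text{for fixed $n$ and $q$}.
\]
To first order, reaching every vector of $\F^n$ is therefore no harder than
reaching every scalar. The first-order formula already holds for
$m\ge q^{(1+\eps)n}$.

The closest earlier work concerns nonlinear codes. A $1$-dense set of $N$
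matrices gives a linear code with $q^m$ words of length $N$ over the
alphabet $\F^n$ in which each nonzero word contains every symbol. Alon and
Alweiss \cite{AA} found, for each fixed cyclic group, nonlinear families of
$(2-o(1))^N$ words whose differences contain every symbol. They use the
method of Gargano, K\"orner and Vaccaro \cite{GKV}, which examines the first
and the last place where two words differ. Our constructions develop that
idea in a linear and multidimensional form. Linearity is a real restriction
in problems of this kind, and \eqref{eq:jamison} is the tool that has been
used to show it \cite{CFGLS}; see also \cite{GR}. For general $k$ the
nonlinear relatives of $k$-dense sets are covering arrays (see
\cite{DM}). Small-bias spaces \cite{NN,AGHP} yield two-sided approximations
to \eqref{eq:good}, which by the preceding bound cannot have size
$O(q^{(k-1)n}m)$ uniformly in $n$.

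Section~\ref{sec:lower} contains the lower bounds. Section~\ref{sec:dense}
treats dense sets for $k=1$, and Section~\ref{sec:main} proves the upper
bound in \eqref{eq:intro}. Section~\ref{sec:multiple} applies it to multiple
blocking sets, and Section~\ref{sec:conclusion} lists what remains open.

Vectors are row vectors, and random objects carry a tilde. We identify an
$m\times n$ matrix $\mat A$ with the linear map
$\vc u\mapsto\vc u\mat A$, and \emph{dense} means $1$-dense. Deleting rows
or columns of a $(k,c)$-good matrix, as long as at least $k$ of each remain,
preserves $(k,c)$-goodness and does not increase the support size.

\section{Lower Bounds}\label{sec:lower}

Both bounds of this section come from fixing the first $k-1$ rows, a
standard device for covering arrays and affine blocking sets.

\begin{proposition}\label{pr:lower}
For $k\le\min\{m,n\}$ we have
\[
\mu_k(m,n,\F)\ge q^{(k-1)n}\bigl(1+(q-1)(m-k+1)\bigr).
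\]
\end{proposition}

\begin{proof}
Split a $k$-dense set into $q^{(k-1)n}$ classes according to the first
$k-1$ rows. Apply the definition to matrices $\mat M$ whose rows are the
first $k-1$ unit vectors and a nonzero vector vanishing in the first $k-1$
coordinates. It shows that every class is dense on the remaining $m-k+1$
rows. The first columns of these submatrices then meet every hyperplane of
$\AG(m-k+1,\F)$, and \eqref{eq:jamison} applies.
\end{proof}

The next proposition shows what happens if we keep the other inequality in
\eqref{eq:good}.

\begin{proposition}\label{pr:above}
Let $k\le n$ and $m\ge n+k$. If
$P\{\mat M\rmat A=\mat Y\}\le c\,q^{-kn}$ for all $\mat M$ of rank $k$ and
all $\mat Y$, then
\[
|\supp(\rmat A)|\ge\Bigl\lfloor\frac{m-k}{n}\Bigr\rfloor
\Bigl(\frac{q^{kn}}{c}-q^{(k-1)n}\Bigr).
\]
\end{proposition}

\begin{proof}
Let $N=|\supp(\rmat A)|$ and $j=\lfloor(m-k)/n\rfloor$. Split the support
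according to the first $k-1$ rows, and cut the classes into parts of size at
most $j$. This can be done with at most $N/j+q^{(k-1)n}$ parts.

Since $jn<m-k+1$, for each part there is a vector $\vc u\ne\vc0$, vanishing
in the first $k-1$ coordinates, such that $\vc u\mat A=\vc0$ for all
$\mat A$ in the part. If the rows of $\mat M$ are the first $k-1$ unit
vectors and $\vc u$, then $\mat M\mat A$ is constant on the part. Hence each
part has probability at most $cq^{-kn}$, and
$1\le cq^{-kn}(N/j+q^{(k-1)n})$.
\end{proof}

\section{Dense Sets and the Jamison Bound}\label{sec:dense}

Let $\theta=(q^n-1)/(q-1)$, and let $\vc v_1,\dots,\vc v_\theta$ be
representatives of the one-dimensional subspaces of $\F^n$.

\begin{theorem}\label{th:dense}
For all $m,n\ge1$ and every integer $d\ge2$,
\[
1+(q-1)m\le\mu_1(m,n,\F)\le1+(q-1)\bigl(m^{1/d}+w^{1/d}\bigr)^d,
\]
where $w=(d-1)\lceil\theta^{1/(d-1)}\rceil^{d+1}$.
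\end{theorem}

The proof rests on the following lemma. It is a form of the familiar fact
that the Newton polytope of a product of polynomials is the sum of the
Newton polytopes of the factors.

\begin{lemma}\label{le:newton}
Let $S=\{s_1,\dots,s_\theta\}\subset\Z^d$ consist of $\theta$ points, each
of which is the unique maximizer on $S$ of some real linear functional. Then
for every set $X\subset\Z^d$ of size $m$,
\[
\mu_1(m,n,\F)\le1+(q-1)|X+S|.
\]
\end{lemma}

\begin{proof}
Index the rows by $X$, and write $\vc u=(u_p)_{p\in X}$, with $u_p=0$ for
$p\notin X$. For $j\in X+S$ define the matrix $\mat A_j$ by
\[
\vc u\mat A_j=\sum_{i=1}^{\theta}u_{j-s_i}\vc v_i .
\]
Let $\mset A$ consist of the zero matrix and all nonzero scalar multiples of
the $\mat A_j$.

Fix $\vc u\ne\vc0$ and an index $i$. Let $\varphi$ be a linear functional
whose maximum on $S$ is attained only at $s_i$. Choose $p$ maximizing
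$\varphi$ subject to $u_p\ne0$, and put $j=p+s_i$. For $i'\ne i$ we have
$\varphi(j-s_{i'})>\varphi(p)$, so $u_{j-s_{i'}}=0$. Therefore
$\vc u\mat A_j=u_p\vc v_i$, and the multiples of $\mat A_j$ send $\vc u$ to
all multiples of $\vc v_i$. Thus $\mset A$ is dense.
\end{proof}

\begin{proof}[Proof of Th.~\ref{th:dense}]
The lower bound is Prop.~\ref{pr:lower}. For the upper bound we put $S$ on a
paraboloid, in the spirit of Behrend's sphere construction \cite{Behrend}.
Let $t=\lceil\theta^{1/(d-1)}\rceil$, and let $S$ consist of $\theta$ of the
points $(z,\|z\|^2)$ with $z\in\{0,\dots,t-1\}^{d-1}$. The functional
$(y,y')\mapsto2\langle z,y\rangle-y'$ has the value
$\|z\|^2-\|z-z'\|^2$ at $(z',\|z'\|^2)$, so $S$ satisfies the hypothesis of
Lemma~\ref{le:newton}.

Put $w_1=\dots=w_{d-1}=t$ and $w_d=(d-1)t^2$. Then $w_1\cdots w_d=w$ and
$S\subseteq\prod_i\{0,\dots,w_i-1\}$. Let $\kappa=(m/w)^{1/d}$, and choose
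$X$ inside a box with $\lceil\kappa w_i\rceil$ lattice points in direction
$i$. This box has at least $m$ points. The set $X+S$ lies in a box with
$\lceil\kappa w_i\rceil+w_i-1\le(\kappa+1)w_i$ points in direction $i$.
Hence $|X+S|\le(\kappa+1)^dw=(m^{1/d}+w^{1/d})^d$.
\end{proof}

\begin{corollary}\label{co:dense}
For fixed $n$ and $q$ we have $\mu_1(m,n,\F)=(q-1)m+O(\sqrt m)$. For fixed
$\eps>0$ we have $\mu_1(m,n,\F)=(1+o(1))(q-1)m$ as $m\to\infty$, uniformly
over all $n$ and $q$ with $\theta^{1+\eps}\le m$.
\end{corollary}

\begin{proof}
For $d=2$ the upper bound is $1+(q-1)(\sqrt m+\theta^{3/2})^2$. For the
second statement fix $d\ge1+4/\eps$. Then
$w\le(d-1)2^{d+1}\theta^{1+\eps/2}=o(m)$.
\end{proof}

The exponent $1+\eps$ cannot be replaced by one smaller than $1$, since
$\mu_1\ge q^n>(q-1)\theta$.

\begin{example}
Let $q=n=2$, so that $\theta=3$. Take $S=\{(0,0),(1,0),(0,1)\}$, and let $X$
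be the set of nonnegative lattice points with coordinate sum less than $a$.
Then $m=\binom{a+1}2$ and $|X+S|=m+a+1$. For $a=10$ this gives
$56\le\mu_1(55,2,\mathbb F_2)\le67$. The construction over $\mathbb F_4$
mentioned in the introduction uses $85$ matrices.
\end{example}

\begin{remark}\label{re:hamming}
The error term in Cor.~\ref{co:dense} is not bounded in general. Let $q=2$
and $n\ge3$. The first columns of a dense set of size $N$ generate a binary
$[N,m]$ code of minimum distance at least $2^{n-1}$. The sphere-packing bound
gives $N\ge m+(2^{n-2}-1)\log_2m-O(1)$ for fixed $n$.
\end{remark}

\section{Matrices That Are $k$-Good from Below}\label{sec:main}

We now turn to arbitrary $k$ and to the full share of the probability.

\begin{theorem}\label{th:main}
For every $k\ge1$, every prime power $q$ and every $0<\eps<1$ there is a
constant $C=C(k,q,\eps)$ with the following property. For each $n\ge k$
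there is an $m_0=m_0(k,q,\eps,n)$ such that
\[
\sigma_k(m,n,\F;1-\eps)\le Cq^{(k-1)n}m\qquad\text{for all }m\ge m_0.
\]
\end{theorem}

Together with Prop.~\ref{pr:lower}, this proves \eqref{eq:intro}.

The plan is as follows. We encode $\F^m$ as a space of words on a torus that
has one coordinate direction for each of roughly $q^{kn}$ groups of targets.
In every direction the torus is cut into roughly $q^n$ slabs. A target is
normally reached by matrices that read only slab $0$ of its own direction.
If the $k$ inputs are dependent on that slab, there is a place where they
are dependent on one slab and independent on the next. At such a place an
argument like that of Lemma~\ref{le:newton} works, with matrices that are
shared among the directions.

We need four preparatory lemmas. The first is a weak form of the
Loomis--Whitney inequality \cite{LW}. Write $\Z_L=\Z/L\Z$.

\begin{lemma}\label{le:projection}
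Let $I$ be a finite set and let $S\subseteq\Z_L^I$ have density $\rho>0$.
For $J\subseteq I$ let $\rho_J$ be the density of the projection of $S$ in
$\Z_L^J$, with $\rho_\varnothing=1$. Let $r$ be a positive integer, and let
$\tilde J$ contain each element of $I$ independently with probability $1/r$.
Then $E[\rho_{\tilde J}]\ge\rho^{1/r}$.
\end{lemma}

\begin{proof}
Color $I$ uniformly at random with $r$ colors, and let $J_1,\dots,J_r$ be
the color classes. The set $S$ is contained in the product of its
projections, so $\rho_{J_1}\cdots\rho_{J_r}\ge\rho$. The arithmetic mean of
the $\rho_{J_i}$ is therefore at least $\rho^{1/r}$, and each $J_i$ has the
distribution of $\tilde J$.
\end{proof}

Let $D\ge1$ and $L\ge2$ be integers, and put $\Gamma=\Z_L^D$. The unit
vectors of $\Gamma$ are $e_1,\dots,e_D$. For $1\le\nu\le D$, $a\in\Z_L$,
$J\subseteq\{1,\dots,D\}$ and $p\in\Gamma$, define the \emph{slab} and the
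\emph{$J$-cell}
\[
\Sigma(\nu,a)=\{p'\in\Gamma:p'_\nu=a\},\qquad
\Phi(J,p)=\{p'\in\Gamma:p'_j=p_j\text{ for all }j\in J\}.
\]
Each slab has $|\Gamma|/L$ points. If $\nu\in J$, then
$\Phi(J,p)\subseteq\Sigma(\nu,p_\nu)$. A \emph{word} is an element $x$ of
$(\F^b)^\Gamma$, and its support is the set of points $p$ with $x_p\ne0$.
Put
\[
\eta=q^{-k}/2,\qquad\delta=\eta^2/16,
\]
and fix a positive integer $r$ with $\delta^{1/r}\ge1-q^{-k}/4$. These three
numbers depend only on $k$ and $q$.

The next lemma provides a code that has large weight on each slab on which
it does not vanish. What matters is that its rate does not deteriorate as
the number $D$ of directions grows. It is a code with random local checks in
the manner of Tanner \cite{Tanner}.

\begin{lemma}\label{le:code}
Let $b\ge2|\Gamma|$ be a multiple of $2^{D+1}q^k$. There is an
$\F$-subspace $V_0\subseteq(\F^b)^\Gamma$ of dimension at least
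$\eta b|\Gamma|$ in which every nonzero word $x$ has the following
properties.
\begin{enumerate}
\item[(i)] In every slab, the support of $x$ is empty or has density greater
than $\delta$.
\item[(ii)] For every $\nu$, the word $x$ vanishes on fewer than $q^{-k}L$
of the slabs $\Sigma(\nu,a)$, $a\in\Z_L$.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $J\subseteq\{1,\dots,D\}$ and each $J$-cell $\Phi$, choose
$\eta b2^{-D}|\Phi|$ linear forms on $(\F^b)^\Phi$, all independently and
uniformly at random. There are $\eta b|\Gamma|$ forms in total.

Fix a slab $\Sigma=\Sigma(\nu,a)$ and a nonzero $y\in(\F^b)^\Sigma$ whose
support $S$ has density $\rho\le\delta$ in $\Sigma$. Regard $\Sigma$ as a
torus with the coordinates other than $\nu$. For $J\ni\nu$, the $J$-cells
meeting $S$ lie in $\Sigma$ and have total size
$\rho_{J\setminus\{\nu\}}|\Sigma|$. By Lemma~\ref{le:projection} with two
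colors, the number of forms attached to these cells is
\[
\eta b2^{-D}|\Sigma|\sum_{J\ni\nu}\rho_{J\setminus\{\nu\}}
\ge\frac{\eta b}{2}|\Sigma|\sqrt\rho\ge2b\rho|\Sigma|=2b|S|.
\]
They all vanish at $y$ with probability at most $q^{-2b|S|}$. At most
$q^{b|S|}$ words have support $S$. Summing over all slabs and all $S$, the
probability that some such $y$ satisfies all checks inside its slab is at
most
\[
DL\,2^{|\Gamma|/L}q^{-b}<1,
\]
where we used $DL\le|\Gamma|$ and $b\ge2|\Gamma|$. Hence the forms can be
chosen so that every word in their common kernel satisfies (i).

Identify $\F^b$ with $\mathbb F_{q^b}$. Since $q^b\ge|\Gamma|$, there is a
Reed--Solomon code over this field of length $|\Gamma|$ and dimension
$\lceil q^{-k}|\Gamma|\rceil$. Its nonzero words vanish at fewer than
$q^{-k}|\Gamma|$ points, so they satisfy (ii). Its dimension over $\F$ is at
least $2\eta b|\Gamma|$. Let $V_0$ be its intersection with the common kernel
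of the forms.
\end{proof}

For a subspace $U\subseteq V_0$ and a set $X\subseteq\Gamma$, let $U_X$ be
the subspace of words of $U$ that vanish on $X$. The following lemma says
that a random cell usually detects everything that its slab detects.

\begin{lemma}\label{le:cell}
Let $U\subseteq V_0$ have dimension $k$, and let $\Sigma=\Sigma(\nu,a)$. Let
$\tilde J$ contain $\nu$, and contain every other index independently with
probability $1/r$. Let $\tilde p$ be uniform on $\Sigma$ and independent of
$\tilde J$. Then
\[
P\{U_{\Phi(\tilde J,\tilde p)}=U_\Sigma\}\ge3/4.
\]
\end{lemma}

\begin{proof}
The cell lies in $\Sigma$, so
$U_\Sigma\subseteq U_{\Phi(\tilde J,\tilde p)}$. Let
$x\in U\setminus U_\Sigma$. By Lemmas~\ref{le:code}(i)
and~\ref{le:projection}, the cell meets the support of $x$ with probability
at least $\delta^{1/r}\ge1-q^{-k}/4$. There are fewer than $q^k$ such words
$x$.
\end{proof}

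The last lemma is the usual sampling argument.

\begin{lemma}\label{le:sample}
Let $\mset E$ be a nonempty family of events in a finite probability space,
each of probability at least $\pi>0$. Let $0<\gamma<1$ and
$N=\lceil2\ln(2|\mset E|)/(\gamma^2\pi)\rceil$. There is a list of $N$ points
of the space such that every event of $\mset E$ contains at least
$(1-\gamma)\pi N$ entries of the list.
\end{lemma}

\begin{proof}
Take $N$ independent samples. By the Chernoff bound \cite[Th.~4.5]{MU}, a
given event contains too few of them with probability at most
$\exp(-\gamma^2\pi N/2)\le1/(2|\mset E|)$.
\end{proof}

By a \emph{map on $X$ with values in $\F^t$} we mean a linear map
$h\colon(\F^b)^X\to\F^t$. It is applied to a word after restricting the word
to $X$. If $h$ is chosen uniformly among all such maps, then the linear map
that it induces on $U/U_X$ is uniformly distributed.

\begin{proof}[Proof of Th.~\ref{th:main}]
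All implied constants in this proof depend only on $k$, $q$ and $\eps$.

\smallskip
\emph{Choice of parameters.}
Put $\gamma=\eps/3$. Choose $\ell$ with $q^\ell-1\ge1/\gamma$, and put
$s=k\ell$ and
\[
L=\Bigl\lfloor\frac{\gamma\,q^{n-ks}}{16r}\Bigr\rfloor .
\]
We may assume that $\ell$ divides $n$, that $n\ge s$, and that $L\ge2$.
Indeed, this can be arranged by adding $O(1)$ columns, which changes
$q^{(k-1)n}$ by a bounded factor, and the added columns can be deleted at
the end. Note that $q^n=O(L)$.

Regard $\F^n$ as a vector space over $\mathbb F_{q^\ell}$, and let
$R_1,\dots,R_D$ be its subspaces of dimension $k$ over that field. The
formula for the Gaussian binomial coefficient gives
\begin{equation}\label{eq:D}
Dq^{ks}\le q^{kn}\prod_{i=1}^k(1-q^{-\ell i})^{-1}
\le\frac{q^{kn}}{1-\gamma}.
\end{equation}
Each $R_\nu$ has dimension $s$ over $\F$. Let $\mat B_\nu\in\F^{s\times n}$
have row space $R_\nu$. Any $k$ vectors of $\F^n$ lie in a common $R_\nu$.

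Let $\Gamma=\Z_L^D$ and $m_0=2^{D+1}q^k|\Gamma|^2$. Given $m\ge m_0$, let $b$
be the least multiple of $2^{D+1}q^k$ with $\eta b|\Gamma|\ge m$. Then
$b\ge2|\Gamma|$ and $b|\Gamma|\le2m/\eta$. Write
\[
\beta=b|\Gamma|/L=O(m/L)
\]
for the dimension of the space of words on one slab. Take an $m$-dimensional
subspace $V$ of the space $V_0$ of Lemma~\ref{le:code}, and identify it with
$\F^m$.

We shall construct a random linear map $\tilde f\colon V\to\F^n$. Let
$x_1,\dots,x_k\in V$ be linearly independent, with span $U$, and let
$\vc y_1,\dots,\vc y_k\in\F^n$. Choose $\nu$ and
$\vc z_1,\dots,\vc z_k\in\F^s$ with $\vc y_i=\vc z_i\mat B_\nu$. Say that a
linear map $f$ \emph{succeeds} if $f(x_i)=\vc y_i$ for all $i$. We must show
that, for all these data, $\tilde f$ succeeds with probability at least
$(1-\eps)q^{-kn}$. The map $\tilde f$ will be a mixture of two random maps,
neither of which depends on the data.

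\smallskip
\emph{The first random map.}
For each direction $j$, consider a uniformly random map $h$ on $\Sigma(j,0)$
with values in $\F^s$. Consider all events prescribing the values of $h$ at
$k$ linearly independent words on this slab. There are at most
$q^{k(\beta+s)}$ of them, each of probability $q^{-ks}$.
Lemma~\ref{le:sample} gives maps $h_{j,1},\dots,h_{j,N_1}$, where
$N_1=O(\beta)$ is the same for all $j$, such that each event holds for at
least a fraction $(1-\gamma)q^{-ks}$ of them. Choose the pair $(j,i)$
uniformly, and set
\[
\tilde f_1(x)=h_{j,i}(x)\mat B_j .
\]
The support of $\tilde f_1$ has size at most
$DN_1=O(q^{kn}m/L)=O(q^{(k-1)n}m)$.

If $U_{\Sigma(\nu,0)}=0$, then $x_1,\dots,x_k$ are independent on
$\Sigma(\nu,0)$. Taking $j=\nu$ and using \eqref{eq:D}, we obtain
\begin{equation}\label{eq:first}
P\{\tilde f_1\text{ succeeds}\}\ge\frac{(1-\gamma)q^{-ks}}{D}
\ge(1-\gamma)^2q^{-kn}.
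\end{equation}

\smallskip
\emph{The second random map.}
A \emph{seed} $\omega=(J,p,(h_j)_{j\in J},g)$ is drawn as follows. The set
$J$ contains each direction independently with probability $1/r$, and $p$ is
an independent uniform point of $\Gamma$. Given $J$ and $p$, we choose
independently and uniformly
\begin{itemize}
\item for each $j\in J$, a map $h_j$ on $\Phi(J,p+e_j)$ with values in
$\F^s$;
\item a map $g$ on $\Phi(J,p)$ with values in $\F^{k-1}$.
\end{itemize}
For $\mat W\in\F^{(k-1)\times n}$ define
\[
f_{\omega,\mat W}(x)=\sum_{j\in J}h_j(x)\mat B_j+g(x)\mat W .
\]
When $k=1$, the map $g$ and the last term are zero.

Suppose now that $U_{\Sigma(\nu,0)}\ne0$. By Lemma~\ref{le:code}(ii), each
of the $q^k-1$ nonzero words of $U$ vanishes on fewer than $q^{-k}L$ slabs of
direction $\nu$. So on some slab of that direction none of them vanishes.
Moving along $\Z_L$ from $0$ to this slab, we find an $a$ with
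\begin{equation}\label{eq:transition}
U':=U_{\Sigma(\nu,a)}\ne0,\qquad U_{\Sigma(\nu,a+1)}=0 .
\end{equation}
Let $\tau\colon U\to\F^s$ be the linear map with $\tau(x_i)=\vc z_i$. Let
$E$ be the event that the seed satisfies
\begin{enumerate}
\item[(a)] $\nu\in J$ and $p_\nu=a$;
\item[(b)] $\{x\in U:g(x)=0\}=U'$;
\item[(c)] $h_\nu(x)=\tau(x)$ for all $x\in U'$.
\end{enumerate}
We establish three facts about this event.

First, if $\omega\in E$, then $f_{\omega,\mat W}$ succeeds for some
$\mat W$. By (a), the cell $\Phi(J,p+e_j)$ lies in $\Sigma(\nu,a)$ for every
$j\in J\setminus\{\nu\}$. Hence these $h_j$ vanish on $U'$. With (c), this
shows that the linear map
\[
U\to\F^n,\qquad x\mapsto\tau(x)\mat B_\nu-\sum_{j\in J}h_j(x)\mat B_j
\]
vanishes on $U'$. By (b) it factors through $g$, that is, it equals
$x\mapsto g(x)\mat W$ for some $\mat W$. Then
$f_{\omega,\mat W}(x_i)=\vc z_i\mat B_\nu=\vc y_i$ for all $i$.

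Second, $E$ has probability at least
\[
\pi:=\frac{q^{-ks}}{8rL}.
\]
Condition (a) has probability $1/(rL)$. Given (a), the point $p$ is uniform
on $\Sigma(\nu,a)$ and $p+e_\nu$ is uniform on $\Sigma(\nu,a+1)$. Applying
Lemma~\ref{le:cell} twice, with conditional probability at least $1/2$ we
have both
\[
U_{\Phi(J,p)}=U'\qquad\text{and}\qquad U_{\Phi(J,p+e_\nu)}=0 .
\]
Fix such $J$ and $p$. Then $g$ induces a uniformly random linear map
$U/U'\to\F^{k-1}$. Since $U'\ne0$, we have $\dim(U/U')\le k-1$. So this map
is injective, which is condition (b), with probability at least
$\prod_{i\ge1}(1-q^{-i})>1/4$. Independently, $h_\nu$ induces a uniformly
random linear map $U'\to\F^s$, so (c) has probability at least $q^{-ks}$.

Third, there are few such events. When (a) holds, $g$ reads only the slab
$\Sigma(\nu,a)$ and $h_\nu$ reads only $\Sigma(\nu,a+1)$. Write (b) and (c)
in terms of the coefficients of $x$ in the basis $x_1,\dots,x_k$. One then
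sees that $E$ is determined by $\nu$, $a$, the vectors $\vc z_i$, and the
restrictions of the $x_i$ to these two slabs. So, as the data range over all
possibilities satisfying \eqref{eq:transition}, at most
$DLq^{k(2\beta+s)}$ distinct events arise. The logarithm of this number is
$O(\beta)$, because $DL\le|\Gamma|\le\beta$.

Apply Lemma~\ref{le:sample} to these events, with $1/2$ in place of
$\gamma$. (If there are none, take one arbitrary seed.) We obtain seeds
$\omega_1,\dots,\omega_{N_2}$, with
\[
N_2=O(\beta/\pi)=O(\beta L)=O(m),
\]
such that each event contains at least a fraction $\pi/2$ of them. Choose
$i$ and $\mat W$ independently and uniformly, and set
$\tilde f_2=f_{\omega_i,\mat W}$. Its support has size at most
$N_2q^{(k-1)n}=O(q^{(k-1)n}m)$. Whenever $U_{\Sigma(\nu,0)}\ne0$, the first
fact and the choice of $L$ give
\begin{equation}\label{eq:second}
P\{\tilde f_2\text{ succeeds}\}\ge\frac\pi2\,q^{-(k-1)n}
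=\frac{q^{-ks}}{16rL}\,q^{-(k-1)n}\ge\frac{q^{-kn}}{\gamma}.
\end{equation}

\smallskip
\emph{The mixture.}
Let $\tilde f$ be $\tilde f_1$ with probability $1-\gamma$ and $\tilde f_2$
with probability $\gamma$. Its support has size $O(q^{(k-1)n}m)$. If
$U_{\Sigma(\nu,0)}=0$, then by \eqref{eq:first} it succeeds with probability
at least $(1-\gamma)^3q^{-kn}\ge(1-\eps)q^{-kn}$. Otherwise, by
\eqref{eq:second}, it succeeds with probability at least $q^{-kn}$. The
matrix of $\tilde f$ is therefore $(k,1-\eps)$-good.
\end{proof}

\begin{remark}
The proof gives $\log m_0=O(nq^{kn})$ for fixed $k$, $q$ and $\eps$. Some
restriction on $m$ is needed, because the support always has at least
$q^{kn}$ elements.
\end{remark}

\begin{remark}
The transpose of a $k$-good random matrix is $k$-good \cite[Th.~3.2]{YH}.
This duality has no one-sided version. For large $m$ the support in
Th.~\ref{th:main} has fewer than $q^m$ elements, so the transposed support
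is not even dense.
\end{remark}

\section{Multiple Blocking Sets}\label{sec:multiple}

Let $\mu_k^{(\lambda)}(m,n,\F)$ be the minimum size of a multiset of matrices
that has at least $\lambda$ points, counted with multiplicity, in every
$(m-k)$-flat of $\AG_{\mathrm r}(m,n,\F)$. A parallel class of flats gives the
trivial bound $\lambda q^{kn}$. For large $m$, our results determine
$\mu_k^{(\lambda)}$ up to a constant factor for all $\lambda$ at once.

\begin{corollary}\label{co:multiple}
For fixed $k$, $q$ and $\eps>0$ there is a constant $C$ such that, for every
$n\ge k$, every $m$ sufficiently large in terms of $k,q,\eps,n$, and every
integer $\lambda\ge1$,
\[
\max\bigl\{\lambda q^{kn},\,q^{(k-1)n}(m-k+1)\bigr\}
\le\mu_k^{(\lambda)}(m,n,\F)\le(1+\eps)\lambda q^{kn}+Cq^{(k-1)n}m .
\]
\end{corollary}

\begin{proof}
The lower bound follows from the trivial bound and Prop.~\ref{pr:lower}. For
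the upper bound take a $(k,(1+\eps)^{-1})$-good matrix $\rmat A$ from
Th.~\ref{th:main}, and give each matrix $\mat A$ the multiplicity
$\lceil(1+\eps)\lambda q^{kn}P\{\rmat A=\mat A\}\rceil$. Every flat receives
at least $\lambda$ points, and rounding up adds at most $|\supp(\rmat A)|$
points in total.
\end{proof}

In this range of $m$, the trivial bound is therefore attained up to a factor
$1+2\eps$ once $\lambda$ exceeds a suitable constant times $m/q^n$. It is far
from attained when $\lambda$ is much smaller than $m/q^n$.

\section{Conclusion}\label{sec:conclusion}

For fixed $k$ and $q$ and for sufficiently many rows, the three ways of
reading \eqref{eq:good} lead to very different support sizes. Equality costs
$q^{km}$. An upper bound within a constant factor costs $q^{kn}m$, up to a
factor of order $n$. A lower bound within a factor $1-\eps$ costs only
$q^{(k-1)n}m$, which is also the order of the smallest $k$-dense sets.

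We found the leading constant only for dense sets with $k=1$, and we did not
try to optimize the constant of Th.~\ref{th:main}.

\begin{problem}
For $k\ge2$, determine how the ratio $\mu_k(m,n,\F)/(q^{(k-1)n}m)$ depends on
$k$ and $q$ when first $m$ and then $n$ tends to infinity. Does
Th.~\ref{th:main} hold with $m_0$ polynomial in $q^n$?
\end{problem}

For $k=1$ the next question concerns the second term. When $q=2$ and
$n\ge3$, it lies between the orders $\log m$ and $\sqrt m$, by
Rem.~\ref{re:hamming} and Cor.~\ref{co:dense}.

\begin{problem}
For fixed $n\ge2$ and $q$, find the order of magnitude of
$\mu_1(m,n,\F)-(q-1)m$.
\end{problem}

\end{document}
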